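\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mi}{\mathrm{i}}
\newcommand{\cidist}{\stackrel{\mathrm{d}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{\bfseries\large An Elementary Derivation of the Null Distribution of an\\
Omnibus Test of Uniformity on the Hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Edelmann and Richards that describes
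completely the asymptotic null distribution of their test of uniformity on the
hypersphere. The limit is a weighted sum of chi-squared variables. Its weights
are found by applying the chain rule to the normalizing constant of the Fisher
distribution, and its degrees of freedom by counting monomials. The strict
decrease of the weights follows from the arithmetic-geometric mean inequality.
The proof needs only calculus, finite-dimensional linear algebra, and the
classical central limit and continuity theorems. It does not use the Funk-Hecke
theorem, the theory of spherical harmonics, Mercer's theorem, or any property
of Bessel functions other than their defining series.
\end{abstract}

\section{Introduction}\label{sec:intro}

The analysis of directional data often starts with a test of uniformity. Many
tests that detect every alternative have, as their limiting null distribution,
an infinite weighted sum of chi-squared variables. To calibrate such a test
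without resampling, one must know the weights and the degrees of freedom.

Edelmann and Richards \cite{ER} recently constructed goodness-of-fit tests on
Stiefel manifolds from the empirical characteristic function. Their main
distributional result \cite[Theorem 5.1]{ER} treats the uniform distribution on
the hypersphere. It gives the degrees of freedom explicitly, expresses the
weights through modified Bessel functions, and asserts that the weights are
positive and strictly decreasing. As they point out, an equivalent test was
obtained by Fern\'andez-de-Marcos and Garc\'ia-Portugu\'es \cite{FG}, and it is
a Sobolev test in the sense of Gin\'e \cite{Gine}; cf.\ \cite{EHM} for related
procedures.

The established route to such a result goes through harmonic analysis. A limit
theorem for Sobolev statistics or degenerate V-statistics reduces the problem
to the spectrum of an integral operator. The operator is diagonalized by
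spherical harmonics, the Funk-Hecke theorem writes its eigenvalues as integrals
of Gegenbauer polynomials, and these integrals are identified as Bessel
functions; cf.\ \cite{FG,MNY}. The Gegenbauer integrals can be replaced by
differential identities, such as those of Hobson and Pizzetti
\cite{BS,DS,Shimeno,ST}, but one then still needs the decomposition of
polynomials into harmonic components.

In this article, we prove the whole of \cite[Theorem 5.1]{ER} without these
tools. The idea is that the integral of $\exp(2u'y)$ over the hypersphere is a
function $F(u'u)$. Differentiating $k$ times in $u$ shows that the integral
operator multiplies each monomial of degree $k$ by
$\lambda^kF^{(k)}(\lambda^2)$, up to terms of lower degree; here $\lambda$ is
the tuning parameter of the test. Since the operator is symmetric, the lower
terms never have to be calculated, and these multipliers are the required
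weights.

The article is organized as follows. Section~\ref{sec:squares} gives a limit
result for sums of squares and, as a by-product, the general limit theorem
\cite[Theorem 2.2]{ER}. Section~\ref{sec:sphere} treats the integral operator
on the hypersphere, and Section~\ref{sec:asy} contains the main theorem.
Section~\ref{sec:discussion} compares the argument with earlier ones. All
proofs are given in full in the Supplementary Material at the end of the
article, and none relies on a result of \cite{ER}.

\paragraph{Notation.} A prime denotes transposition, $\mi=\sqrt{-1}$, and
$\cidist$ denotes convergence in distribution. We write $\eta$ for the uniform
probability measure on $S^{d-1}=\{x\in\R^d:x'x=1\}$, and
$\langle f,g\rangle=\int fg\dd\eta$ for the inner product of continuous real
functions on $S^{d-1}$. Throughout, $a=d/2$ and $(a)_r=\Gamma(a+r)/\Gamma(a)$.
A binomial coefficient with negative lower index is zero, as is a chi-squared
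variable with no degrees of freedom. For a sample $X_1,\ldots,X_n$ and a real
function $f$, we put
\[
G_n(f)=n^{-1/2}\sum_{j=1}^n f(X_j).
\]

\section{Goodness-of-fit statistics as sums of squares}\label{sec:squares}

Let $X_1,X_2,\ldots$ be independent with common distribution $P_0$, and let
$N_1,N_2,\ldots$ be independent standard normal variables. When a statistic is
exactly a weighted sum of squares, its limit follows from the central limit
theorem by truncation. This argument is classical; cf.\ \cite{Gine} and
\cite[Section 5.5.2]{Serfling}.

\begin{proposition}\label{prop:clt}
Let $(f_i)$ be a finite or infinite orthonormal sequence of real functions in
$L^2(P_0)$, each with mean zero. Let $\gamma_i\ge0$ and
$W_n=\sum_i\gamma_i\,G_n(f_i)^2$. If $\E W_1<\infty$, then
$\sum_i\gamma_i<\infty$ and $W_n\cidist\sum_i\gamma_iN_i^2$ as $n\to\infty$.
\end{proposition}

The tests of \cite{ER} are of this kind. Suppose that $P_0$ is a distribution
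on $\R^{d\times p}$ with characteristic function $\varphi_0$, and that $w$ is a
probability density on $\R^{d\times p}$. With
$\xi_x(t)=\exp(\mi\tr(t'x))-\varphi_0(t)$, the statistic of \cite{ER} and its
kernel are
\[
D_n=\int\Big|\frac1n\sum_{j=1}^n\xi_{X_j}(t)\Big|^2w(t)\dd t,
\qquad
h(x,y)=\re\int\xi_x(t)\,\overline{\xi_y(t)}\,w(t)\dd t .
\]

\begin{corollary}[{\cite[Theorem 2.2]{ER}}]\label{cor:general}
The integral operator $H$ on $L^2(P_0)$ with kernel $h$ is positive
semidefinite and of trace class. If $(\gamma_i)$ lists its nonzero eigenvalues
with multiplicity, then $nD_n\cidist\sum_i\gamma_iN_i^2$ as $n\to\infty$.
\end{corollary}

The proof of the corollary is a standard Hilbert space argument, included for
completeness. It does not identify the $\gamma_i$, and it is not used in what
follows.

\section{The uniform distribution on the hypersphere}\label{sec:sphere}

\subsection{Spaces of polynomials}

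Let $\Pi_k$ be the space of restrictions to $S^{d-1}$ of real polynomials of
degree at most $k$, with $\Pi_{-1}=\{0\}$. Let $\cH_k$ be the orthogonal
complement of $\Pi_{k-1}$ in $\Pi_k$. By construction,
$\Pi_m=\cH_0\oplus\cdots\oplus\cH_m$ is an orthogonal sum, and $\cH_0$ consists
of the constants.

\begin{proposition}\label{prop:dim}
For $k\ge0$, the dimension of $\cH_k$ is
\begin{equation}\label{eq:dk}
d_k=\binom{d+k-1}{k}-\binom{d+k-3}{k-2}.
\end{equation}
\end{proposition}

We fix an orthonormal basis $f_{k1},\ldots,f_{kd_k}$ of each $\cH_k$, with
$f_{01}=1$. The $\cH_k$ are in fact the classical spaces of spherical
harmonics, but we shall need only their definition as orthogonal complements.

\subsection{The normalizing constant and its derivatives}

Consider the entire function
\[
F(z)={}_0F_1(a;z)=\sum_{r=0}^\infty\frac{z^r}{r!\,(a)_r}.
\]
For $\lambda>0$ and $k\ge0$, define
\begin{equation}\label{eq:mu}
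\mu_k=\lambda^kF^{(k)}(\lambda^2)
=\sum_{j=0}^\infty\frac{\lambda^{k+2j}}{j!\,(a)_{k+j}}
=\Gamma(d/2)\,\lambda^{-(d-2)/2}\,I_{(d/2)+k-1}(2\lambda).
\end{equation}
The last equality is the definition of the modified Bessel function,
$I_\nu(2\lambda)=\sum_{j\ge0}\lambda^{\nu+2j}/\big(j!\,\Gamma(\nu+j+1)\big)$.
The function $F$ gives the normalizing constant of the Fisher distribution, and
differentiating that constant leads to the following result.

\begin{proposition}\label{prop:eigen}
For all $\lambda>0$, $k\ge0$, $f\in\cH_k$ and $x\in S^{d-1}$,
\begin{equation}\label{eq:eigen}
\int\exp(2\lambda x'y)\,f(y)\dd\eta(y)=\mu_k\,f(x).
\end{equation}
\end{proposition}

Formula \eqref{eq:eigen} is classical, and our proof combines two known ideas.
The chain rule calculation is the leading term of Hobson's formula for
derivatives of radial functions \cite{Hobson,Shimeno}. The passage from leading
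terms to eigenfunctions, by means of symmetry, is used for reversible Markov
chains by Diaconis, Khare and Saloff-Coste \cite{DKS} and by Khare and Zhou
\cite[Lemma 3.2]{KZ}. Both steps are carried out directly in the proof.

\section{The limiting distribution under uniformity}\label{sec:asy}

For observations $X_1,\ldots,X_n\in S^{d-1}$ and a fixed $\lambda>0$, the
uniformity statistic of \cite[Eq.~(5.1)]{ER} is
\begin{equation}\label{eq:En}
E_n=\frac1{n^2}\sum_{i,j=1}^n\exp(2\lambda X_i'X_j)
-{}_0F_1(\tfrac12d;\lambda^2).
\end{equation}
To write $nE_n$ as a sum of squares, we treat the Taylor series of the
exponential term by term, as is common for dot-product kernels; cf.\ \cite{AM}.
Each term is a polynomial and so has a finite expansion in the $f_{kl}$. The
coefficients are nonnegative, so the expansions can be added without any
estimate of convergence.

\begin{proposition}\label{prop:squares}
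For any points $X_1,\ldots,X_n\in S^{d-1}$,
\[
nE_n=\sum_{k=1}^\infty\mu_k\sum_{l=1}^{d_k}G_n(f_{kl})^2 .
\]
\end{proposition}

Proposition~\ref{prop:clt} now applies, and we arrive at the main theorem.

\begin{theorem}[{\cite[Theorem 5.1]{ER}}]\label{th:main}
Suppose that $X_1,X_2,\ldots$ are independent and uniformly distributed on
$S^{d-1}$, and let $\lambda>0$. With $d_k$ and $\mu_k$ as in \eqref{eq:dk} and
\eqref{eq:mu},
\[
nE_n\cidist\sum_{k=1}^\infty\mu_kQ_k^2\qquad\text{as }n\to\infty,
\]
where the $Q_k^2$ are independent and $Q_k^2$ has the chi-squared distribution
with $d_k$ degrees of freedom. Moreover, $\mu_k>\mu_{k+1}>0$ for every $k\ge1$.
\end{theorem}

We note that the last assertion is a case of the known inequality
$I_{\nu+1}<I_\nu$; see Soni \cite{Soni} and N{\aa}sell \cite{Nasell}. Here it
is read off from the series in \eqref{eq:mu}.

\section{Discussion and outlook}\label{sec:discussion}

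The statements in this article are known, and the contribution is the shorter
route to Theorem~\ref{th:main}. Compared with the approaches described in the
introduction, it saves work in three places.

First, the eigenfunctions are never identified. Orthogonality holds by
definition, and the eigenvalues are leading coefficients. Hence there is no
Laplacian, harmonic decomposition or addition formula, and no Funk-Hecke
integral to evaluate. Second, only polynomials are expanded in the $f_{kl}$.
The main theorem therefore needs neither completeness in $L^2(\eta)$ nor the
spectral theorem or Mercer's theorem, and the summability of the weights comes
from the case $n=1$. Third, the weights arise directly as power series, from
which their positivity and monotonicity follow at once.

On a Stiefel manifold of $d\times p$ matrices with $p\ge2$, the normalizing
constant is a function of a matrix argument, and the chain rule need not
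produce a single multiplier for each degree. The problem, raised in \cite{ER},
of finding the weights in that setting is not addressed here.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
We have $\E\,G_n(f_i)^2=1$ for all $n$ and $i$. Thus
$\sum_i\gamma_i=\E W_1<\infty$, and $W=\sum_i\gamma_iN_i^2$ is finite almost
surely. For fixed $K$, the multivariate central limit theorem shows that the
sum of the first $K$ terms of $W_n$ converges in distribution to the sum of the
first $K$ terms of $W$. Both remainders are nonnegative with mean
$\sum_{i>K}\gamma_i$. Since $|e^{\mi u}-e^{\mi v}|\le|u-v|$, it follows that
\[
\limsup_{n\to\infty}\big|\E e^{\mi tW_n}-\E e^{\mi tW}\big|
\le2|t|\sum_{i>K}\gamma_i,\qquad t\in\R .
\]
Let $K\to\infty$ and apply L\'evy's continuity theorem.
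\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dim}]
The homogeneous polynomials of degree $k$ form a space of dimension
$b_k=\binom{d+k-1}{k}$, the number of monomials of that degree. Multiplying
monomials by powers of $x'x$, we can write each element of $\Pi_k$ as the
restriction of $g_1+g_2$, where $g_1$ and $g_2$ are homogeneous of degrees $k$
and $k-1$. This representation is unique. Indeed, if $g_1+g_2=0$ on $S^{d-1}$,
then replacing $x$ by $-x$ gives $g_1-g_2=0$ there; so $g_1$ and $g_2$ vanish
on $S^{d-1}$ and, by homogeneity, on $\R^d$. Therefore $\dim\Pi_k=b_k+b_{k-1}$
and $\dim\cH_k=b_k-b_{k-2}=d_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eigen}]
We begin with the familiar formula
\begin{equation}\label{eq:norm}
\int\exp(2u'y)\dd\eta(y)=F(u'u),\qquad u\in\R^d .
\end{equation}
To verify it, write a standard normal vector in $\R^d$ as $Z=RY$, where
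$R^2\sim\chi^2_d$ and $Y\sim\eta$ are independent. Then
\[
\E(u'Y)^{2r}=\frac{\E(u'Z)^{2r}}{\E R^{2r}}
=\frac{(2r)!\,(u'u)^r/(2^r\,r!)}{2^r(a)_r},
\]
and the odd moments vanish. Summing the exponential series gives
\eqref{eq:norm}.

Let $q(y)=y_{i_1}\cdots y_{i_k}$ be a monomial, and apply the operators
$\frac12\partial/\partial u_{i_1},\ldots,\frac12\partial/\partial u_{i_k}$ to
\eqref{eq:norm}; we may differentiate under the integral because $S^{d-1}$ is
compact. For any polynomial $g$,
\[
\frac12\frac{\partial}{\partial u_i}\big[g(u)F^{(r)}(u'u)\big]
=u_i\,g(u)\,F^{(r+1)}(u'u)
+\frac12\frac{\partial g}{\partial u_i}(u)\,F^{(r)}(u'u).
\]
Hence, by induction on $k$, there are polynomials $q_r$ of degree at most $r$
such that
\begin{equation}\label{eq:chain}
\int\exp(2u'y)\,q(y)\dd\eta(y)
=q(u)F^{(k)}(u'u)+\sum_{r=0}^{k-1}q_r(u)F^{(r)}(u'u).
\end{equation}

Denote the left-hand side of \eqref{eq:eigen} by $(Tf)(x)$. In
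\eqref{eq:chain}, put $u=\lambda x$ with $x\in S^{d-1}$. Then $u'u=\lambda^2$
is constant and $q(u)=\lambda^kq(x)$, so $Tq-\mu_kq\in\Pi_{k-1}$. As this holds
for monomials of every degree, $T$ maps each $\Pi_k$ into itself, and
\[
(T-\mu_k)\,\Pi_k\subseteq\Pi_{k-1}.
\]
Now let $f\in\cH_k$ and $g=(T-\mu_k)f$. Both $g$ and $(T-\mu_k)g$ lie in
$\Pi_{k-1}$, which is orthogonal to $f$. Since the kernel of $T$ is symmetric,
\[
\langle g,g\rangle=\langle(T-\mu_k)f,g\rangle=\langle f,(T-\mu_k)g\rangle=0 .
\]
The continuous function $g$ therefore vanishes on $S^{d-1}$, which is
\eqref{eq:eigen}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:squares}]
By \eqref{eq:mu}, $\mu_k=\sum_{m\ge0}c_{km}\lambda^m$, where $c_{km}\ge0$, and
$c_{km}=0$ for $m<k$. The functions $f_{kl}$ do not depend on $\lambda$, so we
may compare coefficients of $\lambda^m$ in \eqref{eq:eigen} to obtain
\[
\int\frac{(2x'y)^m}{m!}\,f_{kl}(y)\dd\eta(y)=c_{km}f_{kl}(x).
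\]
For fixed $x$, these integrals are the coordinates of the polynomial
$y\mapsto(2x'y)^m/m!$ in the orthonormal basis $\{f_{kl}:k\le m\}$ of $\Pi_m$.
Thus
\[
\frac{(2x'y)^m}{m!}=\sum_{k=0}^mc_{km}\sum_{l=1}^{d_k}f_{kl}(x)f_{kl}(y),
\qquad x,y\in S^{d-1}.
\]
Put $x=X_i$ and $y=X_j$, multiply by $\lambda^m/n$, and sum first over $i,j$
and then over $m$. This gives
\[
\frac1n\sum_{i,j=1}^n\exp(2\lambda X_i'X_j)
=\sum_{m=0}^\infty\sum_{k=0}^mc_{km}\lambda^m\sum_{l=1}^{d_k}G_n(f_{kl})^2
=\sum_{k=0}^\infty\mu_k\sum_{l=1}^{d_k}G_n(f_{kl})^2,
\]
where the sums may be interchanged because all terms are nonnegative. The term
with $k=0$ equals $n\mu_0=n\,{}_0F_1(\frac12d;\lambda^2)$, and subtracting it
leaves $nE_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The $\mu_k$ are positive by \eqref{eq:mu}. The $f_{kl}$ with $k\ge1$ are
orthonormal, and they have mean zero because they are orthogonal to the
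constants. By \eqref{eq:En}, $E_1=e^{2\lambda}-\mu_0$ is a finite constant.
Propositions~\ref{prop:squares} and~\ref{prop:clt} therefore give
\[
nE_n\cidist\sum_{k=1}^\infty\mu_k\sum_{l=1}^{d_k}N_{kl}^2,
\]
with independent standard normal $N_{kl}$. The inner sums are the required
variables $Q_k^2$.

Finally, fix $k\ge1$, and let $t_j$ and $s_j$ be the terms with index $j$ in
the series \eqref{eq:mu} for $\mu_k$ and $\mu_{k+1}$, respectively. Then
\[
\frac{s_j^2}{t_j\,t_{j+1}}=\frac{j+1}{a+k+j}<1,
\]
so $s_j\le\sqrt{t_jt_{j+1}}\le\frac12(t_j+t_{j+1})$. Summing over $j\ge0$
yields $\mu_{k+1}\le\mu_k-\frac12t_0<\mu_k$.
\end{proof}

This completes the proof of the main theorem. It remains to prove the
by-product stated in Section~\ref{sec:squares}.

\begin{proof}[Proof of Corollary~\ref{cor:general}]
Regard the complex-valued functions in $L^2(w(t)\dd t)$ as a real separable
Hilbert space $\mathcal K$ with inner product $(f,g)=\re\int f\bar g\,w\dd t$.
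Define an operator $A$ from $\mathcal K$ to the real space $L^2(P_0)$ by
$(Ae)(x)=(\xi_x,e)$. Its squared Hilbert-Schmidt norm is
$\E\|\xi_{X_1}\|^2\le4$. By Fubini's theorem, each $Ae$ has mean zero and
$AA^*=H$. Hence $H$ is positive semidefinite and of trace class, and it has the
same nonzero eigenvalues as $A^*A$, with the same multiplicities.

Choose an orthonormal basis $(e_i)$ of $\mathcal K$ with
$A^*Ae_i=\gamma_ie_i$, now allowing $\gamma_i=0$. If $\gamma_i=0$, then
$Ae_i=0$ almost everywhere. For the other indices, the functions
$f_i=\gamma_i^{-1/2}Ae_i$ are orthonormal. By Parseval's identity, almost
surely,
\[
nD_n=\Big\|n^{-1/2}\sum_{j=1}^n\xi_{X_j}\Big\|^2
=\sum_iG_n(Ae_i)^2=\sum_{i:\,\gamma_i>0}\gamma_i\,G_n(f_i)^2 .
\]
Since $D_1\le4$, Proposition~\ref{prop:clt} applies.
\end{proof}

\end{document}
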